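# Round-Optimal Reward-Agnostic Pretraining for Wireless Random Access Networks with SINR Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation model (FM)-aided multi-agent learning pretrains a forward model of a network without rewards, freezes it, and reuses it across tasks. We determine how many rounds of data collection such a model needs in order to be valid for every joint action. We consider $K$ links with arbitrary, fixed, unknown gains, a hard signal-to-interference-plus-noise ratio (SINR) threshold, and acknowledgments as the only feedback. Pretraining may use polynomially many slots, and transmissions within a round may not depend on that round's acknowledgments. We prove a sharp worst-case threshold at
$$r^*=2\sqrt{\ln K/\ln\ln K}$$
rounds. For fixed $\lambda>1$ and $\epsilon>0$, $\lambda r^*$ rounds suffice to predict every link under all $2^K$ joint actions, except when its interference is within a factor $1\pm\epsilon$ of its limit. Each device trains only on its own actions and the broadcast acknowledgments. For $0<\lambda<1$, the best achievable interference margin is $K^{1-\lambda^2\pm o(1)}$, and a schedule chosen from the data can lose a factor $K^{1-\lambda^2-o(1)}$ in sum-rate, even if the task was known in advance. The results concern rounds and data, not running time.

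## 1 Introduction

**1) Background and Motivations:** A random access (RA) network may be asked to optimize information freshness at one time and throughput or fairness at another. Training a multi-agent reinforcement learning (MARL) system separately for each objective is expensive. Oh et al. [1] therefore pretrain a forward model at each device, using the public state and that device's own actions. They freeze it and use it as a critic backbone for several tasks. Their experiments show faster learning on a collision channel, and their convergence bound takes the errors of the pretrained model as given.

**2) Reliability of a Frozen Forward Model:** This leaves open what pretraining must do to make those errors small for every later policy. Accuracy on the pretraining distribution is insufficient, because an optimized schedule may be exponentially unlikely under that distribution.

When conflicts are pairwise, one batch of pair tests reveals the whole channel. When interference accumulates, strong interferers mask weak ones. The learner must silence the strong interferers before it can study the weak ones, and these may in turn mask still weaker ones. Since there can be on the order of $\log K$ relevant power scales, one might expect to collect new data that many times.

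**3) Our Approach and Contributions:** We settle the question for a hard SINR threshold with fixed, arbitrary gains. We assume acknowledgment-only feedback, polynomially many slots, and no reaction to feedback within a round.

- We give a reward-agnostic algorithm that uses slotted ALOHA and fixed test schedules. With $\lambda r^*$ rounds, $\lambda>1$, its frozen model is correct for every joint action outside a $1\pm\epsilon$ interference margin. With the same SINR slack, planning in this model is optimal for every objective that is monotone in successful deliveries.
- We prove that the threshold $r^*$, including its leading constant, cannot be lowered. The lower bound allows centralized control, full action logs, and advance knowledge of the task. After a single round, the chosen schedule can lose a factor $K^{1-o(1)}$ in sum-rate.
- We determine the tradeoff below the threshold. With $\lambda r^*$ rounds, the optimal interference margin is $K^{1-\lambda^2\pm o(1)}$.

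## 2 Related Work

**1) Reward-Agnostic Pretraining:** The design in [1] builds on SMART [2], and pretrained world models for independent agents are studied empirically in [3]. Reward-free exploration [4] and deployment-efficient learning [5] give guarantees that are polynomial in the number of actions or in a linear feature dimension. Here there are $2^K$ joint actions and reception is nonlinear. Pairwise interference graphs can be learned efficiently [6], but they do not describe accumulated interference.

**2) Learning Threshold Rules:** Own-action predictions of a threshold rule under uniform random actions are its Chow parameters [7]. De et al. [8] reconstruct the rule from approximate Chow parameters, with small error under the uniform distribution. The related inverse Shapley problem [9] seeks a rule with prescribed power indices. Neither guarantee covers every input. The closest uniform result is due to Abasi, Abdi, and Bshouty [10], who learn halfspaces with integer weights in $\{0,\dots,t\}$ in two rounds with $K^{O(t)}$ queries. We allow arbitrary real weights and keep the data polynomial by permitting a margin.

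**3) Adaptivity and Voting Theory:** Our lower bound uses the layered hiding method of Karp, Upfal, and Wigderson [11] and Balkanski and Singer [12]. Our upper bound uses Owen's integral formula for Shapley values [13], Neyman's renewal theorem [14], and trades between coalitions in the spirit of [15]. It also uses the sprinkling technique from percolation. The main new step is the progress inequality in Lemma 2.

## 3 System Model and Problem Formulation

### 3.1 Network System and Reception Model

There are $K$ links, each with one transmitting device. Let $g_{ki}\ge0$ be the power of device $k$ at the receiver of link $i$, and let $N_0$ be the noise power. A *schedule* $X$ is the set of devices transmitting in a slot. We use the physical interference model [16].

**Assumption 1 (Reception).** The gains are fixed and unknown, and $g_{ii}>\beta N_0$. Link $i\in X$ succeeds exactly when $g_{ii}\ge\beta\big(N_0+\sum_{k\in X\setminus\{i\}}g_{ki}\big)$. Acknowledgments (ACKs) are broadcast and are the only feedback.

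Define the *weights* $w_{ik}=\beta g_{ki}/(g_{ii}-\beta N_0)$. Link $i\in X$ succeeds exactly when its *load* $\sum_{k\in X\setminus\{i\}}w_{ik}$ is at most $1$.

### 3.2 Pretraining Model

**Assumption 2 (Rounds).** Data are collected in $r$ rounds. The schedules of a round may depend on earlier rounds and on random coins, but not on the ACKs of the current round.

This covers ALOHA, time division, and arbitrary precomputed random schedules. A protocol that reacts to ACKs, such as backoff or online finetuning, starts a new round with each reaction.

### 3.3 Accuracy and Downstream Tasks

A *model* predicts the outcome of every link $i\in X$ under every schedule $X$. It is **$(\epsilon,\alpha)$-accurate** if it predicts success whenever the load is at most $1-\epsilon$ and failure whenever the load exceeds $\alpha$.

A *monotone task* maximizes a nondecreasing function of all ACKs over a finite horizon. The value $-\infty$ may encode violated constraints. Examples are worst-case age minimization, sum-rate maximization with minimum rates, and max-min rate, the three types of task in [1].

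## 4 Round-Optimal Pretraining for Wireless RA Networks

### 4.1 Own-Action Forward Predictions

The links are treated in the same rounds, using disjoint slots. Fix a link $i$, and write $w_k=w_{ik}$ and $w(X)=\sum_{k\in X}w_k$ for sets of interferers. Call $X$ *feasible* if $w(X)\le1$. A *test* of $X$ observes its feasibility in one slot.

For disjoint sets $S$ and $U$, let device $i$ and all of $S$ transmit. Let each member of $U$ transmit independently with probability $p$, and keep the other devices silent. Write $a_k\in\{0,1\}$ for the action of device $k$. A *probe* of $(S,U)$ estimates
$$
\tau(S,U)=\int_0^1\Pr\nolimits_p(\mathrm{ACK}_i)\,dp
$$
and, for every $k\in U$,
$$
\varphi_k(S,U)=\int_0^1\big[\Pr\nolimits_p(\mathrm{ACK}_i\mid a_k=0)-\Pr\nolimits_p(\mathrm{ACK}_i\mid a_k=1)\big]\,dp .
$$
Device $k$ obtains these quantities from its own actions and the ACKs, and shares only the resulting scalars.

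We use precision $\zeta=K^{-20}$. The integrands are $K$-Lipschitz in $p$, so a midpoint grid of polynomial size suffices. By Hoeffding's inequality, polynomially many slots then give precision $\zeta$ except with probability $e^{-K}$.

### 4.2 Pretraining Algorithm Design

The algorithm keeps an ordered list of *clusters* of interferers. The *prefix* of a cluster is its union with all earlier clusters. The constant $m=m(\epsilon)$ is fixed in Section 5.3.

> **Algorithm 1: Reward-agnostic pretraining for link $i$, with $r=R+2$ rounds.**
>
> 1. **Screening round.** Test every singleton. Set aside the *blockers*, which are the devices with $w_k>1$. Put all others in one cluster.
> 2. **Sorting rounds $1,\dots,R$.** For every cluster $Q$ with prefix $U$, probe $(\emptyset,U)$. Sort $Q$ by increasing estimated $\varphi_k$. Split it wherever consecutive estimates differ by more than $2\zeta$.
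> 3. **Calibration round.** Fix a total order that refines the clusters. Consider every set $L$ obtained from an interval of this order by deleting at most $m$ devices, and every set $S$ of at most $m$ non-blockers outside $L$. Probe $(S,L)$, and test $S$ and $S\cup L$.
> 4. **Frozen model.** A vector of non-blocker weights in $[0,1]$ *fits* if it reproduces all tests on non-blockers exactly and all probe estimates within $\zeta$. Predict success exactly when no blocker transmits and some fitting vector gives load at most $1-\epsilon$.

### 4.3 Theoretical Performance Analysis

All statements are for $K\to\infty$ under Assumptions 1 and 2.

**Theorem 1 (Achievability).** *Fix $\epsilon\in(0,1)$, and let $r/r^*\to\lambda\in(0,\infty)$. Algorithm 1 uses $K^{O_\epsilon(1)}$ slots. For every network, with probability at least $1-1/K$, its model is $(\epsilon,\alpha)$-accurate, where*
$$
\alpha=\begin{cases}1+\epsilon,&\lambda>1,\\ K^{1-\lambda^2+o(1)},&\lambda\le1.\end{cases}
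$$

**Corollary 1 (All Monotone Tasks).** *Suppose a model is $(\epsilon,1+\epsilon)$-accurate. For any monotone task, choose a schedule sequence that is optimal in the model. When run at SINR threshold $\beta/(1+\epsilon)$, it performs at least as well as every policy at threshold $\beta/(1-\epsilon)$.*

**Theorem 2 (Converse).** *Let $r/r^*\to\lambda\in[0,1)$. Consider any centralized randomized learner that uses $r$ rounds and $K^{O(1)}$ slots and sees all actions and ACKs.*

*(i) For some $\alpha=K^{1-\lambda^2-o(1)}$ and any $\epsilon\in(0,1)$, there is a network on which its output model is $(\epsilon,\alpha)$-accurate with probability at most $1/2+o(1)$.*

*(ii) If it outputs a schedule, there is a network on which that schedule has $K^{o(1)}$ expected successes, while the best schedule has at least $K^{1-\lambda^2-o(1)}$.*

These results have three consequences. **First**, knowing the task and pooling the action logs do not lower the leading number of rounds needed for an accurate model. The own-action, reward-agnostic design of [1] therefore costs nothing in this measure.

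**Second**, collecting data once and freezing the model can fail by almost the largest possible factor. This follows by taking $r=1$ in Theorem 2.

**Third**, the rounds become more productive as pretraining proceeds. In the hardest networks, each round refines the resolved power scale by a factor of about $\sqrt{\ln K}$. Round $j$ then reduces the total unresolved interference by about $(\ln K)^{j/2}$. The product of these reductions reaches $K$ at $j=r^*$.

## 5 Proofs of the Main Results

Throughout, $K$ is sufficiently large and $\Lambda=\ln K$. In Sections 5.1–5.3, blockers have been removed, so all weights lie in $[0,1]$.

### 5.1 Preliminaries

Give the members of $U$ independent uniform arrival times in $[0,1]$, and let $U_p$ be the set that has arrived by time $p$. Suppose $\theta=1-w(S)\in[0,w(U))$. The *pivot* is the device whose arrival first takes $w(U_p)$ above $\theta$. Then $\varphi_k(S,U)$ is the probability that $k$ is the pivot [13], and $\tau(S,U)$ is the pivot's expected arrival time.

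Let $\nu_U$ be the law of $U_p$ when $p$ is uniform. With $u=|U|$,
$$\nu_U(X)=\frac{|X|!\,(u-|X|)!}{(u+1)!}.\tag{1}$$

**Lemma 1.**

*(a) If all weights in $U$ are at most $z$, then $\Pr(w(U_p)\le z)\le\exp\big(1-(1-e^{-1})p\,w(U)/z\big)$. The integral of this bound over $p\ge0$ is at most $4.31z/w(U)$.*

*(b) If $w$ and $w'$ both fit a probe of $(\emptyset,U)$, then $w'(U)\le10\max\{w(U),1\}$.*

*(c) If all weights in $U$ are at most $M$ and $0\le\theta<V=w(U)$, then $|\tau(S,U)-\theta/V|\le M/V$.*

*(d) Let $S=\emptyset$, and let $k,l\in U$ satisfy $w_k\ge w_l$. Then $\varphi_k\ge\varphi_l$. The sets whose feasibility changes when $k$ and $l$ are swapped have $\nu_U$-measure at most $\varphi_k-\varphi_l$.*

*Proof.* (a) Concavity gives $1-e^{-w_k/z}\ge(1-e^{-1})w_k/z$. Hence $\mathbb E e^{-w(U_p)/z}\le\exp(-(1-e^{-1})p\,w(U)/z)$. Apply Markov's inequality and integrate.

(b) Since $\Pr(w(U_p)\le1)\ge1-pw(U)$, we have $\tau\ge1/(2\max\{w(U),1\})$. Part (a) gives $\tau'\le4.31/w'(U)$. Now use $|\tau-\tau'|\le2\zeta$.

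(c) The process $(V-w(U_p))/(1-p)$ is a nonnegative martingale starting at $V$. At the pivot's arrival time $T$, its numerator is at least $V-\theta-M$. If this is positive, optional stopping and Jensen's inequality give $(V-\theta-M)/(1-\mathbb ET)\le V$. Thus $\mathbb ET\le(\theta+M)/V$, which is trivial otherwise. The weight arriving before the pivot is at least $\theta-M$, so the same argument in reversed time gives $\mathbb ET\ge(\theta-M)/V$.

(d) Let $Y$ be a $p$-random subset of $U\setminus\{k,l\}$. The integrand of $\varphi_k-\varphi_l$ is the probability that $Y\cup\{l\}$ is feasible and $Y\cup\{k\}$ is not. The probability that the swap changes feasibility is $2p(1-p)$ times this quantity. ∎

We also use the following form of a published result.

**Neyman's theorem [14].** *For every $\gamma\in(0,1/2)$ there is $\eta_0>0$ with the following property. Let finitely many nonnegative numbers $v_k\le\eta_0$ sum to $1$, and let $z\in[\gamma,1-\gamma]$. Let $P_k$ be the probability that, in a uniformly random order, the running sum first exceeds $z$ at $k$. Then $\sum_k|P_k-v_k|\le\gamma$.*

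### 5.2 Analysis of the Sorting Rounds

Fix any fitting vector $w$. By Lemma 1(d), every split is correct, so earlier clusters contain strictly lighter devices. If two devices remain together after a round, their $\varphi$-values in that round differ by at most $2K\zeta$.

Call a cluster *flat* if, after one heaviest and one lightest member are deleted, no remaining weight exceeds twice another. Every superset of a non-flat cluster is non-flat.

Consider a final cluster that is not flat and whose prefix weighs more than $160$. Let $Q_j$ be the cluster containing it before sorting round $j$, for $1\le j\le R+1$. Let $U^j$ be the prefix of $Q_j$, and put $W_j=w(U^j)$. Then
$$K\ge W_1\ge\dots\ge W_{R+1}>160.$$

Let $s_j$ be the least $s\ge0$ such that the devices of $U^j$ heavier than $s$ weigh at most $W_j/20$ in total. The devices of weight at least $s_j$ then weigh more than $W_j/20$, and $1/K\le s_j\le1$. Put $\rho_j=s_j/s_{j+1}$.

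**Lemma 2 (Progress).** *For $1\le j\le R$, we have $\rho_j>2$. For $2\le j\le R$,*
$$W_{j+1}\le2^{20}\,W_j\,s_j\,\rho_j^5\,K^{-2/\rho_j}.\tag{2}$$

*Proof.* Write $s=s_j$ and $W=W_j$. Let $k_1,k_2$ be the two lightest members of $Q_{j+1}$. Let $k_3,k_4$ be its two heaviest, with $w_{k_3}\le w_{k_4}=M$. Non-flatness gives $w_{k_1}+w_{k_2}\le w_{k_3}$. Also, $M$ is the largest weight in $U^{j+1}$.

Set $A=U^j\setminus\{k_1,k_2,k_3,k_4\}$ and $\theta=1-w_{k_3}$. Define
$$
E_z=\{Y\subseteq A:0\le\theta-w(Y)<z\},\qquad h_z(p)=\Pr(A_p\in E_z).
$$

*Step 1: Slack below $M$ is rare.* If $Y\in E_M$, then $Y\cup\{k_3,k_4\}$ is infeasible and $Y\cup\{k_1,k_2\}$ is feasible. These sets differ by two swaps within $Q_{j+1}$. Swaps preserve $\nu_{U^j}$, so Lemma 1(d) bounds the total measure of the sets $Y\cup\{k_3,k_4\}$ by $4K\zeta$.

By (1), $\nu_{U^j}(Y\cup\{k_3,k_4\})\ge K^{-4}\nu_A(Y)$. Therefore
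$$\int_0^1h_M(p)\,dp\le4K^5\zeta\le K^{-14}.\tag{3}$$

*Step 2: Slack below $s$ is not rare.* Consider the pivot of $A$ at threshold $\theta$. A device $l$ with $w_l>s$ is the pivot with probability equal to the expected time that $w(A_p\setminus\{l\})$ spends in $(\theta-w_l,\theta]$.

On entry to this interval, the devices of weight at most $s$ that have not yet arrived weigh at least $0.95W-5\ge0.9W$. Within a further time $v$, they arrive independently, each with probability at least $v$. Lemma 1(a) bounds the expected stay by $4.31w_l/(0.9W)$. Summing over $l$ shows that the pivot is heavier than $s$ with probability at most $0.24$.

Let $p_0=\max\{\theta/(4W),1/(4K)\}$. The pivot arrives before $p_0$ with probability at most $1/4$, by Markov's inequality or a union bound. It arrives after time $1/2$ with probability below $0.01$, by Lemma 1(a).

Thus, with probability at least $1/2$, the pivot has weight at most $s$ and arrives in $[p_0,1/2]$. Such an arrival occurs only from a set in $E_s$, and at rate at most $2K$. Hence
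$$\int_{p_0}^{1/2}h_s(p)\,dp\ge\frac1{4K}.\tag{4}$$
Comparing (3) with (4) gives $M<s$.

*Step 3: Sprinkling.* Let $B$ consist of the devices in $A\cap U^{j+1}$ of weight at least $s_{j+1}$. Then
$$w(B)\ge W_{j+1}/20-4\ge W_{j+1}/40\ge4.$$
Put $t=\lceil\rho_j\rceil$ and $Z=w(B)/s\ge4$, so that $|B|\le tZ$. Let
$$q=\tfrac12\sqrt{p_0/(tZ)},\qquad y=qZ/(4t).$$

Fix $p\in[p_0,1/2]$. Give each member of $B$ a second independent uniform label. Let $Y^v$ be $A_p$ together with the members of $B$ whose labels are at most $v$. We bound from both sides the probability $c(p)$ that $w(Y^0)\le\theta<w(Y^q)$.

For $v\le q$, the density of $Y^v$ relative to $A_p$ has second moment
$$\big(1+v^2(1-p)/p\big)^{|B|}\le e^{1/4}.$$
Cauchy–Schwarz gives $\Pr(Y^v\in E_M)\le2\sqrt{h_M(p)}$. As $v$ increases, the threshold can be crossed only from $E_M$, and at rate at most $2K$. Since $q\le1/2$,
$$c(p)\le2K\sqrt{h_M(p)}.$$

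For the lower bound, suppose $A_p\in E_s$. The absent members of $B$ weigh at least $w(B)-1\ge w(B)/2$, so there are at least $Z/2$ of them. Adding any $t$ of them crosses the threshold, as does adding all of them.

Split them into $t$ nearly equal groups, or into singletons if there are fewer than $t$. Each group has at least $Z/(4t)$ members. It therefore contains a label at most $q$ with probability at least $1-e^{-y}\ge y/(1+y)$. Consequently,
$$c(p)\ge h_s(p)\,(1+1/y)^{-t}.$$

Integrate the two bounds, and apply (3), (4), and Cauchy–Schwarz. This gives $(1+1/y)^t\ge K^5/8\ge K^4$. Since $e^v-1\ge ve^{v/2}$ for $v\ge0$, it follows that $1/y\ge K^{2/t}/t$. Substituting $y^2=p_0Z/(64t^3)$ yields
$$p_0Z\le64\,t^5K^{-4/t}.\tag{5}$$

*Step 4: Conclusion.* We have $p_0Z\ge1/K$, so (5) is impossible when $t\le2$. Hence $\rho_j>2$ for every $j$.

For $j\ge2$, this gives $w_{k_3}<s_j<1/2$, and so $p_0\ge1/(8W_j)$. Insert this bound, $Z\ge W_{j+1}/(40s_j)$, and $t\le2\rho_j$ into (5) to obtain (2). ∎

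**Lemma 3 (Sorting).** *Suppose $R/r^*\to\lambda\in(0,\infty)$. Under every fitting vector, every non-flat final cluster has prefix weight at most*
$$\alpha_0=\max\{160,\;K^{1-\lambda^2+o(1)}\},$$
*where the $o(1)$ term does not depend on the vector.*

*Proof.* Assume the prefix weighs more than $160$, and put $x_j=\ln(1/s_j)$. The sequence increases, and $\ln2\le x_j\le\Lambda$ for $j\ge2$. It can therefore double only $O(\ln\Lambda)$ times. Hence some $J\le R$ with $R-J=O(\ln\Lambda)$ satisfies $x_{J+1}\le2x_{J-9}$. For this $J$,
$$5x_{J+1}\le\sum_{j=J-9}^{J}x_j.$$

Take logarithms in (2) and sum over $2\le j\le J$. The terms $5\ln\rho_j$ telescope to at most $5x_{J+1}$, so
$$
\sum_{j=2}^{J-10}x_j+2\Lambda\sum_{j=2}^{J}\frac1{\rho_j}\le\Lambda-\ln W_{J+1}+14J.\tag{6}
$$
The right side is at most $2\Lambda$, which gives $\sum_{j=2}^J1/\rho_j\le1$.

It follows that at most $\sqrt\Lambda/\ln\Lambda=o(r^*)$ of these indices have $\rho_j\le\sqrt\Lambda/\ln\Lambda$. Every other index increases $x_j$ by at least $(1/2-o(1))\ln\Lambda$. Therefore
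$$
\sum_{j=2}^{J-10}x_j\ge\frac{R^2}{4}\ln\Lambda-o(\Lambda)=(\lambda^2-o(1))\Lambda.
$$
Now (6) gives $W_{R+1}\le W_{J+1}\le K^{1-\lambda^2+o(1)}$. ∎

### 5.3 Analysis of the Calibration Round

Set $C=1610$ and $\gamma=\epsilon/(8C)$. Take $\eta_0$ from Neyman's theorem, and put
$$\eta=\epsilon\min\{\eta_0,\gamma\}/10,\qquad m=\lceil3C/\eta\rceil.$$

**Lemma 4 (Calibration).** *Let $w$ and $w'$ both fit, and let $I$ be a union of consecutive final clusters. Suppose that, under each vector, a cluster in $I$ is flat whenever the part of its prefix in $I$ weighs more than $160$. Then, for every $X\subseteq I$,*
$$w(X)\le1-\epsilon\quad\Longrightarrow\quad w'(X)\le1+\epsilon.$$

*Proof.* Suppose $X$ is a counterexample. Passing to a minimal one, we may assume $w'(X)\le3$.

Let $I_0$ be the shortest initial segment of $I$ that weighs more than $160$ under both vectors. If there is none, set $U=I$ and $F=\emptyset$.

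Otherwise, the last member of $I_0$ lies in a cluster that is flat under both vectors. Let $F$ contain one heaviest and one lightest member of that cluster under each vector, so $|F|\le4$. Set $U=I_0\setminus F$. Then $U$ weighs at least $156$ under both vectors.

In either case, Lemma 1(b) gives $w(U),w'(U)\le C$. Under each vector, every device in $I\setminus(U\cup F)$ weighs at least half as much as the heaviest device in $U$. Let $\mu$ be the largest weight in $U$ under either vector. When $I_0$ exists, it follows that
$$|X\setminus U|\le6/\mu+4.\tag{7}$$

Obtain $L$ from $U$ by deleting the at most $2C/\eta$ devices that are heavier than $\eta$ under either vector. This is one of the sets used in the calibration round. Write
$$V=w(L),\qquad\theta=1-w(X\setminus L),$$
and define $V',\theta'$ likewise. With $Y=X\cap L$, we have
$$w(Y)\le\theta-\epsilon,\qquad w'(Y)>\theta'+\epsilon.\tag{8}$$
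We claim that $V,V'>0$ and
$$
\left|\frac\theta V-\frac{\theta'}{V'}\right|\le2\gamma,\qquad
\sum_{k\in L}\left|\frac{w_k}V-\frac{w'_k}{V'}\right|\le3\gamma.\tag{9}
$$

*Case A: $I_0$ exists and $\mu\le\eta$.* Here $L=U$ and $V,V'\in[156,C]$. Apply Neyman's theorem to the probe $(\emptyset,L)$ under both vectors. It bounds the sum in (9) by $2\gamma+2K\zeta\le3\gamma$.

Split $X\setminus L$ into groups $S_1,\dots,S_n$ of size at most $m$, with $n\le|X\setminus L|/m+1$. By (7), $n\mu\le2\eta$. Each group is feasible under $w$ and was tested, so it is also feasible under $w'$. Lemma 1(c) gives
$$
\left|\frac\theta V-\tau(\emptyset,L)+\sum_{l=1}^n\big(\tau(\emptyset,L)-\tau(S_l,L)\big)\right|\le(2n+1)\mu\le5\eta,
$$
and the same holds under $w'$. The first quantity in (9) is thus at most $10\eta+6K\zeta\le2\gamma$.

*Case B: $I_0$ does not exist, or $\mu>\eta$.* The set $S=X\setminus L$ has at most $6/\eta+4+2C/\eta\le m$ members. Hence $(S,L)$ was probed, and both $S$ and $S\cup L$ were tested.

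The set $S$ is feasible under $w$, so $\theta'\ge0$. The set $S\cup L$ is infeasible under $w'$, so $\theta<V$. By (8), we also have $\theta\ge\epsilon$ and $V'>\theta'+\epsilon$. In particular, $V,V'\ge\epsilon$.

Lemma 1(c) bounds the first quantity in (9) by $2\eta/\epsilon+2\zeta\le2\gamma$. Moreover, $\theta/V\ge8\gamma$ and $\theta'/V'\le1-8\gamma$. Both normalized thresholds therefore lie in $[\gamma,1-\gamma]$, and all normalized weights are at most $\eta/\epsilon\le\eta_0$. Neyman's theorem for the probe $(S,L)$ gives the second bound in (9).

Finally, (8) and the first bound in (9) imply
$$\frac{w'(Y)}{V'}-\frac{w(Y)}V\ge\frac{2\epsilon}C-2\gamma=14\gamma.$$
This contradicts the second bound in (9). ∎

### 5.4 Proofs of Theorem 1 and Corollary 1

There are $K^{O(m)}$ probes and tests. By a union bound, the true weights of all links fit with probability at least $1-1/K$. On this event, the model predicts success whenever the true load is at most $1-\epsilon$.

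Conversely, suppose the model predicts success for an interferer set $X$. Then $X$ contains no blocker, and $w(X)\le1-\epsilon$ for some fitting $w$. Let $w'$ be the true vector.

If $\lambda>1$, then $\alpha_0=160$ in Lemma 3. Lemma 4 applies with $I$ equal to all non-blockers and gives $w'(X)\le1+\epsilon$.

If $\lambda\le1$, let $P$ be the largest prefix, possibly empty, with $\min\{w(P),w'(P)\}\le\alpha_0$. Lemma 1(b) gives $w'(P)\le10\alpha_0$. By Lemma 3, all later clusters are flat under both vectors. Applying Lemma 4 to $X\setminus P$ yields
$$w'(X)\le1+\epsilon+10\alpha_0=K^{1-\lambda^2+o(1)}.$$
This proves Theorem 1.

For Corollary 1, success at threshold $\beta/(1-\epsilon)$ implies load at most $1-\epsilon$, and hence predicted success. Predicted success implies load at most $1+\epsilon$, and hence success at threshold $\beta/(1+\epsilon)$. Every run of every policy produces some schedule sequence. By monotonicity, its value at the stricter threshold is at most its value in the model, and so at most the model optimum. The chosen sequence attains at least that optimum at the relaxed threshold. ∎

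### 5.5 Proof of Theorem 2

*The random network.* Put
$$t=\lceil\sqrt\Lambda\ln\Lambda\rceil,\qquad D=e^{\sqrt\Lambda},\qquad m_j=t^j+t.$$
Let $H_0$ contain all devices. For $0\le j\le r$, form $H_{j+1}$ by keeping each member of $H_j$ independently with probability $1/(Dm_j)$.

Set $u_k=t^{-j}$ for $k\in H_j\setminus H_{j+1}$. Give all members of $H_{r+1}$ the value $u_k=\xi$, where $\xi$ is either $0$ or $t^{-r-1}$. For every link $i$, let
$$w_{ik}=\frac{u_k}{1-t^{-r-1}/2}.$$
All sums of the $u_k$ are multiples of $t^{-r-1}$. Thus $i\in X$ succeeds exactly when $u(X\setminus\{i\})<1$. A slot therefore answers at most $K$ queries of the form "is $u(Y)<1$?"

Since $\ln t=(1/2+o(1))\ln\Lambda$, the mean $\bar n=\mathbb E|H_{r+1}|$ satisfies
$$
\ln\bar n=\Lambda-(r+1)\sqrt\Lambda-\sum_{j=0}^r\ln m_j=(1-\lambda^2+o(1))\Lambda.
$$
By Chebyshev's inequality, $|H_{r+1}|\ge\bar n/2$ with probability $1-o(1)$. Also, $t^{r+1}=K^{o(1)}$ and $D^{-t}\le K^{-\ln\ln K}$.

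*Each round reveals at most one layer.* Define an ideal run in which the queries of round $j+1$ are answered with all values on $H_{j+1}$ replaced by zero. In this run, the queries of round $j+1$ depend only on $H_0,\dots,H_j$ and the learner's coins.

For such a query $Y$, take the first $m_j$ members of $Y\cap H_j$, or all of them if there are fewer. Call the query *bad* if at least $t$ of these lie in $H_{j+1}$. This has conditional probability at most
$$\binom{m_j}{t}(Dm_j)^{-t}\le D^{-t}.$$
If the query is not bad, its real and ideal answers agree:

- If $|Y\cap H_j|\ge m_j$, then $Y$ contains at least $t^j$ devices of value $t^{-j}$. Both answers are negative.
- Otherwise, $u(Y\cap H_{j+1})\le(t-1)t^{-j-1}<t^{-j}$. The rest of $u(Y)$ is a multiple of $t^{-j}$, so this contribution cannot change whether $u(Y)<1$.

There are polynomially many queries. Hence, except with probability $o(1/K)$, the real run equals the ideal run for both values of $\xi$. The ideal output depends only on $H_0,\dots,H_r$ and the coins.

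*Part (i).* Consider a link of $H_{r+1}$ under the schedule $H_{r+1}$. Its load is zero when $\xi=0$. When $\xi=t^{-r-1}$, its load exceeds
$$\alpha=\bar n\,t^{-r-1}/4=K^{1-\lambda^2-o(1)}$$
with probability $1-o(1)$. The same model cannot be $(\epsilon,\alpha)$-accurate in both cases. For uniformly random $\xi$, the success probability is therefore at most $1/2+o(1)$. Some fixed network attains this bound.

*Part (ii).* Take $\xi=0$, so that every link in the schedule $H_{r+1}$ succeeds. Let $X$ be the output of the ideal run. If $|X|<m_r$, it has fewer than $m_r$ successes.

Otherwise, except with probability $D^{-t}$, at most $t-1$ of its first $m_r$ members lie in $H_{r+1}$. Then at least $t^r+1$ members have value at least $t^{-r}$, and every link in $X$ fails.

The real output thus has at most $m_r+o(1)=K^{o(1)}$ expected successes. Conditioning on $|H_{r+1}|\ge\bar n/2$ and averaging gives the required network. ∎

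## 6 Conclusion

For SINR networks with fixed, arbitrary gains and ACK-only feedback, we showed that a forward model valid for all joint actions, up to a fixed margin, needs $(2+o(1))\sqrt{\ln K/\ln\ln K}$ rounds of polynomial-size data collection. Reward-agnostic, own-action pretraining attains this threshold and the optimal margin exponent below it. The results are asymptotic and worst-case, and we did not optimize the polynomial data requirement. Fading channels, geometric restrictions on the gains, and efficient evaluation of the frozen model remain open.
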